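# The limit of a divergent approximation scheme for optimal control of linear Volterra integral equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belbas approximates a controlled Volterra integral equation by finite chains of ordinary differential equations. For a convolution kernel, this replaces the kernel by its Taylor polynomials. We determine what the scheme computes when the horizon $T$ exceeds the radius of convergence $\rho$, so that these polynomials diverge. We treat scalar linear dynamics, convex coercive running costs of quadratic growth, and analytic kernels whose radius of convergence is smallest at the origin. Along truncation orders that realize the Cauchy–Hadamard formula (all orders, for $(\rho+t)^{-\alpha}$ with $\alpha>0$), the optimal costs still converge, but to the value of a different problem. In that problem the control must vanish before time $T-\tau$, and the state is free of the dynamics after time $\tau$. The time $\tau$ depends only on $T$ and $\rho$. It is given by complete elliptic integrals, and it increases with $T$ from $\rho$ to $2e\rho/\pi$.

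## 1. Introduction and statement of the problem.

Consider the scalar controlled Volterra equation

$$x(t)=x_0(t)+\int_0^t k(t-s)u(s)\,ds=x_0(t)+(k*u)(t),\qquad 0\le t\le T, \tag{1.1}$$

with the cost

$$J(u):=\int_0^T F(t,x(t),u(t))\,dt+F_0(x(T)). \tag{1.2}$$

The admissible controls are the functions in $L^2:=L^2(0,T)$ with values in a set $\mathbf U$. The infimum of $J$ is denoted by $J^*$.

Belbas [B] differentiates a Volterra equation repeatedly and obtains an infinite chain of ordinary differential equations. Its finite truncations can be treated by dynamic programming. For (1.1), the truncated chain is

$$\dot x_j=k^{(j-1)}(0)\,u+x_{j+1},\quad x_j(0)=0\quad(1\le j\le N+1),\qquad x_{N+2}\equiv0 .$$

The approximate state $x_{[N]}:=x_0+x_1$ is therefore

$$x_{[N]}=x_0+k_{[N]}*u,\qquad k_{[N]}(t):=\sum_{j=0}^N\frac{k^{(j)}(0)}{j!}\,t^j. \tag{1.3}$$

This is a polynomial approximation in the sense of [B, (2.7)–(2.9)], centred at $t=s$. Let $J_{[N]}$ be the corresponding cost and $J^*_{[N]}$ its infimum.

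In [B], the convergence $J^*_{[N]}\to J^*$ is proved for Lipschitz costs when the derivatives of the kernel have a common bound. The argument needs the Taylor remainder to tend to zero. For a kernel as simple as $1/(1+t)$, this fails when $T>1$.

Divergence of the kernels does not decide the behaviour of the optimal costs. The controller may suppress the divergent part of the response, and may also exploit it. Our question is: *do the optimal costs converge beyond the radius of convergence, and if so, to what?*

We make the following assumptions.

**(A1)** The kernel $k$ is real-analytic on $[0,T]$. Its Taylor series at $0$ has radius of convergence $\rho<T$, and at no point of $[0,T]$ is the radius smaller than $\rho$.

**(A2)** The order $N$ tends to infinity through a sequence along which $|k^{(N+1)}(0)/(N+1)!|^{1/(N+1)}\to1/\rho$.

**(A3)** $\mathbf U$ is a closed interval, possibly unbounded, with $0$ in its interior. The functions $x_0,F,F_0$ are continuous, $F_0$ is bounded below, and $F$ is convex in $(x,u)\in\mathbb R^2$. For some $c,C>0$,
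$$c(x^2+u^2)-C\le F(t,x,u)\le C(1+x^2+u^2).$$

Sequences as in (A2) always exist, by the Cauchy–Hadamard formula. For $k=(\rho+t)^{-\alpha}$ with $\alpha>0$, the full sequence qualifies. For $k=(\rho^2+t^2)^{-1}$ the odd $N$ qualify, and this covers all $N$ because $k_{[2j]}=k_{[2j+1]}$.

Let $K,E$ be the complete elliptic integrals of modulus $\kappa\in(0,1)$, and $K',E'$ those of modulus $\kappa'=\sqrt{1-\kappa^2}$. Define $\kappa$ and the *dead time* $\tau$ by

$$T=\frac{2\rho}{\pi}K e^{L},\qquad \tau=\frac{2\rho}{\pi}Ee^{L},\qquad L:=\frac2\pi K'\,(E-\kappa'^2K). \tag{1.4}$$

The answer, proved in Theorem 4.2 under (A1)–(A3), is

$$\lim J^*_{[N]}=\min_{(x,u)\in\mathcal A}\int_0^TF(t,x,u)\,dt+\inf F_0 . \tag{1.5}$$

Here $\mathcal A$ is the set of pairs $(x,u)\in L^2\times L^2$ with $u$ admissible and

$$u=0\ \text{ on }(0,T-\tau),\qquad x=x_0+k*u\ \text{ on }(0,\tau). \tag{1.6}$$

No condition is placed on $x$ in $(\tau,T)$. Some rounded values of $\tau$ are:

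| $T/\rho$ | 1.170 | 1.946 | 3.267 | 6.278 | $\to\infty$ |
|---|---|---|---|---|---|
| $\tau/\rho$ | 1.110 | 1.418 | 1.634 | 1.726 | $\to 2e/\pi\approx1.731$ |

Later approximation theorems for Volterra control allow much more general kernels, as well as noise [AMP, GY, PT]. They rest on convergence of the approximating kernels or lifted states, which is absent here. Our problem leads to high powers of the integration operator. Their norms and asymptotically extremal functions are studied in [Ke, Ev], and their singular systems, for a fixed power, in [RKH]. We need the limit of their whole graphs under exponential rescaling. To our knowledge, neither this limit nor the question above has been considered before.

Our main tool is a contour with a reflection symmetry in an external field. This idea is due to Stahl [S] and to Gonchar and Rakhmanov [GR], who used it in rational approximation. We construct the contour explicitly in Section 2 and prove the estimate we need in Section 3. The passage from graphs to optimal costs in Section 4 follows the usual pattern of Mosco and $\Gamma$-convergence [M, BD]. Section 5 compares (1.5) with $J^*$. Standard facts of potential theory can be found in [R].

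## 2. Derivation of the dead time.

We use Legendre's relation $EK'+E'K-KK'=\pi/2$ several times. First we check that (1.4) defines $\tau$.

**Lemma 2.1.** *As $\kappa$ increases from $0$ to $1$, the quantity $T$ in (1.4) increases strictly from $\rho$ to $\infty$, and $\tau$ increases strictly from $\rho$ to $2e\rho/\pi$. The ratio $\tau/T=E/K$ decreases strictly from $1$ to $0$.*

**Proof:** Put $D=E-\kappa'^2K$. The classical differentiation formulas give
$$\frac{dK}{d\kappa}=\frac{D}{\kappa\kappa'^2},\qquad \frac{dD}{d\kappa}=\kappa K,\qquad \frac{d}{d\kappa}\frac{K'}{K}=-\frac{\pi}{2\kappa\kappa'^2K^2}.$$
With $A:=D^2/(\kappa\kappa'^2)+\kappa K^2>0$, it follows that
$$\frac{d\log T}{d\kappa}=\frac{2K'A}{\pi K},\qquad \frac{d}{d\kappa}\frac EK=-\frac A{K^2},\qquad \frac{d\log\tau}{d\kappa}=\frac{A}{KE}\Big(\frac2\pi EK'-1\Big).$$
The last expression is positive, since $EK'=\pi/2+K(K'-E')$. Finally, $L\to0$ and $K,E\to\pi/2$ as $\kappa\to0$, while $L\to1$, $E\to1$ and $K\to\infty$ as $\kappa\to1$. ///

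In the rest of this section and in Section 3 we rescale time so that $\rho=1$. We write
$$\ell:=T-\tau,\qquad \Pi:=\{\operatorname{Re}z>0\},\qquad Q(z):=Tz-1-\log z .$$
The Green function of $\Pi$ is $G(z,\zeta)=\log|(z+\bar\zeta)/(z-\zeta)|$.

**Theorem 2.1.** *There exist a piecewise smooth contour $\Gamma\subset\Pi$, a compact subarc $\gamma\subset\Gamma$, and a finite positive measure $\mu$ on $\gamma$, with the following properties. The contour runs upward and consists of a compact part and two vertical half-lines. The potential $g(z)=\int G(z,\zeta)\,d\mu(\zeta)$ is continuous on $\overline\Pi\cup\{\infty\}$. With $\varphi:=\operatorname{Re}Q-2g$:*

*(a) $\varphi=0$ on $\gamma$, and $\varphi\le0$ on $\Gamma$.*

*(b) There is a conformal map $\chi$ of a neighbourhood $\Omega\subset\Pi$ of $\gamma$ onto a rectangle symmetric about the real axis, such that $\Gamma$ crosses $\Omega$ just once, along $\chi^{-1}(\mathbb R)$. The reflection $z^*:=\chi^{-1}(\overline{\chi(z)})$ satisfies $\varphi(z^*)=\varphi(z)$ in $\Omega$.*

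*(c) $g(z)=\ell\operatorname{Re}z+O(|z|^3)$ as $z\to0$.*

**Proof:** Put
$$\theta=\arcsin\kappa,\qquad b=1-E/K,\qquad R=e^{-L}.$$
Then $TR=2K/\pi$ and $Tb=\ell$. Also $0<b<\kappa^2$, because $b$ is a weighted mean of $\kappa^2\sin^2t$ over $(0,\pi/2)$.

We write $z=Re^s$ with $s=\sigma+i\vartheta$, so that $\Pi$ becomes the strip $|\vartheta|<\pi/2$. Remove from the strip the two slits $\{i\vartheta:\theta\le|\vartheta|<\pi/2\}$. On the remaining simply connected domain define, with the principal square root,
$$q(s)=\sqrt{\sinh^2s+\kappa^2},\qquad h(s)=\frac{2K}\pi\Big(q(s)+\int_0^s\frac{\sinh^2s'+b}{q(s')}\,ds'\Big),$$
$$\Phi(s)=\int_{i\theta}^sh(s')\,ds',\qquad \psi=\operatorname{Re}\Phi .$$
The function $h$ is real on the real axis, so $\psi(\bar s)=\psi(s)$. Differentiation gives

$$h'(s)=\frac K\pi\,\frac{e^{2s}+2b-1}{q(s)}. \tag{2.1}$$

*Step 1: the segment between the slits.* For $0\le\vartheta\le\theta$,
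$$h(i\vartheta)=\frac{2K}\pi\Big(\sqrt{\kappa^2-\sin^2\vartheta}+i\int_0^\vartheta\frac{b-\sin^2t}{\sqrt{\kappa^2-\sin^2t}}\,dt\Big).$$
At $\vartheta=\theta$, the substitution $\sin t=\kappa\sin t'$ shows that the integral equals $bK-(K-E)=0$. Its integrand changes sign once, from positive to negative. Hence $\operatorname{Im}h(i\vartheta)>0$ for $0<\vartheta<\theta$. Since $\partial_\vartheta\psi=-\operatorname{Im}h$, we obtain

$$\operatorname{Re}h(i\vartheta)>0,\qquad \psi(i\vartheta)>0\qquad(|\vartheta|<\theta). \tag{2.2}$$

Near $i\theta$, the function $q$ is $(s-i\theta)^{1/2}$ times a holomorphic function. The value $\alpha$ of that function at $i\theta$ satisfies $\alpha^2=2i\kappa\kappa'$. As $h(i\theta)=0$, the function $h$ has the same form, with value $4K(i\kappa\kappa'+b-\kappa^2)/(\pi\alpha)\neq0$. Therefore, near $i\theta$,

$$\Phi(s)=(s-i\theta)^{3/2}\times(\text{a nonvanishing holomorphic function}). \tag{2.3}$$

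In particular, the continuations of $h$ and $\psi$ across either slit are $-h$ and $-\psi$.

*Step 2: boundary values.* On the right edge of the upper slit,
$$h(i\vartheta)=\frac{2K}\pi\Big(\int_\theta^\vartheta\frac{b-\sin^2t}{\sqrt{\sin^2t-\kappa^2}}\,dt+i\sqrt{\sin^2\vartheta-\kappa^2}\Big).$$
Thus $\operatorname{Re}h<0$ and $\psi<0$ there, for $\vartheta>\theta$. At $\vartheta=\pi/2$, the substitution $\cos t=\kappa'\sin t'$ and Legendre's relation give
$$\operatorname{Re}h=\frac{2K}\pi(bK'-E')=-1,\qquad \psi=-\frac{2K}\pi(E'-\kappa^2K')=L-1=-1-\log R .$$
In particular $L<1$. By (2.1), $h'$ is purely imaginary on the lines $\vartheta=\pm\pi/2$. On those lines we therefore have

$$\begin{aligned}\operatorname{Re}h&=-1,&\psi&=-1-\log|z|&&(\sigma>0),\\ \operatorname{Re}h&=1,&\psi&=1+\log|z|&&(\sigma<0).\end{aligned} \tag{2.4}$$

*Step 3: the ends of the strip.* By (2.1), $h'(s)=Tz+O(1/|z|)$ as $z\to\infty$, and $h'(s)=T(2b-1)z+O(|z|^3)$ as $z\to0$. We integrate twice in $s$. The constants are fixed by (2.4) and by the reality of $h$ on the real axis. We find that $h\to1$ as $z\to0$, and that

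$$\begin{aligned}\psi&=\operatorname{Re}Q(z)+O(1/|z|)&&(z\to\infty),\\ \psi&=1+\log|z|+T(2b-1)\operatorname{Re}z+O(|z|^3)&&(z\to0).\end{aligned} \tag{2.5}$$

*Step 4: the arc and the measure.* In the half-strip $\sigma<0$, the harmonic function $\operatorname{Re}h$ is bounded. Its boundary values are nonnegative by (2.2), by (2.4), and by the change of sign across the slits. Hence $\partial_\sigma\psi=\operatorname{Re}h>0$ in this half-strip.

By (2.2) and (2.5), for each $|\vartheta|\le\theta$ there is exactly one $\sigma(\vartheta)\le0$ with $\psi(\sigma(\vartheta)+i\vartheta)=0$. It depends continuously on $\vartheta$ and vanishes only at $\vartheta=\pm\theta$. Let $\gamma$ be this arc. It is regular and analytic at its interior points, since $\partial_\sigma\psi>0$ there.

The arc and the slits divide the strip into two parts. Define $\varphi=-\psi$ on the left part and $\varphi=\psi$ on the right part. Then $\varphi$ extends continuously to the strip and is harmonic off $\gamma$. It vanishes on $\gamma$, equals $|\psi|$ near the interior points of $\gamma$, and is negative on the slits except at $\pm i\theta$.

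Put $g=(\operatorname{Re}Q-\varphi)/2$. This function is continuous and harmonic off $\gamma$. It is superharmonic in $\Pi$, the two end points of $\gamma$ being removable. By (2.4) and (2.5), it tends to zero at every boundary point of $\Pi$, including $0$ and $\infty$. By the Riesz decomposition, $g$ is the Green potential of a finite positive measure on $\gamma$. The second line of (2.5) gives (c).

*Step 5: the contour and the reflection.* By (2.3), there is a local coordinate $\xi$ at $i\theta$ with $\Phi^2=\xi^3$. The zero set of $\psi$ consists locally of the three rays $\xi^3\le0$. After multiplying $\xi$ by a cube root of unity, we may assume that $\gamma$ is the ray $\xi\le0$. Since $\varphi>0$ beside $\gamma$, we have $\varphi=-\operatorname{Re}\xi^{3/2}$. So, near $i\theta$, the set $\{\varphi<0\}$ is the sector $|\arg\xi|<\pi/3$.

Prolong $\gamma$ a short way along $\xi>0$. Then pass inside this sector to the upper slit, and follow the slit to a point $z_1$ near $iR$. From $z_1$ go vertically upward in the $z$-plane. On this half-line,
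$$\varphi\le\operatorname{Re}Q\le T\operatorname{Re}z_1+L-1<0,$$
provided $z_1$ is close enough to $iR$. Adding the complex conjugate path gives $\Gamma$, and (a) holds.

The slightly prolonged arc is a regular analytic arc with $\gamma$ in its relative interior, and the rest of $\Gamma$ stays away from $\gamma$. Its arc-length parametrization extends conformally to a thin rectangle. This defines $\chi$ and $\Omega$.

Near an interior point of $\gamma$, the Schwarz reflection principle gives $\psi(z^*)=-\psi(z)$, and hence $\varphi(z^*)=\varphi(z)$. The difference $\varphi(z^*)-\varphi(z)$ is harmonic in the connected set $\Omega\setminus\gamma$, so it vanishes identically. ///

## 3. Estimates for controls with bounded response.

From now on $n=N+1$ and $r_n:=k-k_{[N]}$. A hat denotes the Laplace transform, and functions on $(0,T)$ are extended by zero. Terms $o(n)$ are uniform in $z$ on the set indicated.

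Let $m_n(t)=nt^{n-1}$, so that $\hat m_n(p)=n!/p^n$. For $f,v\in L^2(0,\infty)$ and $n\ge2$, Laplace inversion with $p=nz$ and Cauchy's theorem give

$$(m_n*f*v)(T)=\frac{c_n}{2\pi i}\int_\Gamma e^{nQ(z)}\hat f(nz)\,\hat v(nz)\,dz,\qquad c_n=n\cdot n!\,(e/n)^n=e^{o(n)}. \tag{3.1}$$

On $\Gamma$ we have $\varphi\le0$, and $\varphi=-\log|z|+O(1)$ at infinity. Hence

$$\int_\Gamma e^{n\varphi}|dz|\le\int_\Gamma e^{2\varphi}|dz|<\infty . \tag{3.2}$$

**Lemma 3.1.** *For each $\lambda\ge1$ there are finite Blaschke products $B_n$ for $\Pi$, with zeros on $\gamma$, such that:*

*(i) $|B_n|\le e^{-\lambda ng+o(n)}$ on $\overline\Pi$;*

*(ii) $|B_n|=e^{-\lambda ng+o(n)}$ on compact subsets of $\Pi\setminus\gamma$;*

*(iii) $B_n(p/n)\to e^{-\lambda\ell p}$ for every $p\in\overline\Pi$.*

**Proof:** Choose finitely many points $\zeta_{n,j}\in\gamma$ with $\frac1n\sum_j\delta_{\zeta_{n,j}}\to\lambda\mu$ weakly. Set
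$$B_n(z)=\prod_j\frac{1-z/\zeta_{n,j}}{1+z/\bar\zeta_{n,j}}.$$
Then $-\log|B_n(z)|=\sum_jG(z,\zeta_{n,j})$, and (ii) follows.

For (i), bound $G$ below by $G_M=\min(G,M)$. The sums $\frac1n\sum_jG_M(z,\zeta_{n,j})$ converge uniformly on $\overline\Pi\cup\{\infty\}$ to $\lambda\int G_M(z,\zeta)\,d\mu(\zeta)$. By Dini's theorem, this tends uniformly to $\lambda g$ as $M\to\infty$.

Finally, $\log B_n(p/n)\to-2\lambda p\int\operatorname{Re}(1/\zeta)\,d\mu$, and Theorem 2.1(c) says that $2\int\operatorname{Re}(1/\zeta)\,d\mu=\ell$. ///

The next theorem is the central estimate. A bounded response forces the transform of the input to be exponentially small.

**Theorem 3.1.** *Let $f_n\in L^1(0,\infty)\cap L^2(0,\infty)$ satisfy $\|f_n\|_{L^1}+\|m_n*f_n\|_{L^2(0,T)}\le e^{o(n)}$. Then*
$$|\hat f_n(nz)|\le e^{-ng(z)+o(n)}\qquad\text{on }\Pi .$$

**Proof:** We may assume that both norms are at most $1$. Put $P_n(z)=\hat f_n(nz)$, so that $|P_n|\le1$. Define $\delta_n\le\max g$ by
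$$e^{n\delta_n}=\max_\gamma|P_n|e^{ng}.$$
Let $\omega$ be the harmonic measure of $\gamma$ in $\Pi\setminus\gamma$, with $\omega=1$ on $\gamma$. The maximum principle gives

$$|P_n|e^{ng}\le e^{n\delta_n\omega}\qquad\text{on }\Pi. \tag{3.3}$$

It suffices to prove $\limsup\delta_n\le0$. Suppose instead that $\delta_n\to\delta>0$ along a subsequence. We construct a test function for which the main part of the integral (3.1) has no cancellation.

In $\Omega$, define the holomorphic function
$$S_n(z)=\chi'(z)\,\overline{P_n(z^*)}\,\exp\Big(\frac n2\big(\overline{Q(z^*)}-Q(z)\big)\Big).$$
By Theorem 2.1(b), $\operatorname{Re}Q(z^*)-\operatorname{Re}Q(z)=2g(z^*)-2g(z)$. So (3.3) gives
$$|S_n(z)|e^{ng(z)}\le|\chi'(z)|\,e^{n\delta_n\omega(z^*)}.$$

Choose domains $\gamma\subset D_1\Subset D_2\Subset D_3\Subset\Omega$ whose images under $\chi$ are rectangles symmetric about the real axis. Take $B_n$ from Lemma 3.1 with $\lambda=1$. The compact set $\overline{D_3}\setminus D_1$ is invariant under the reflection, and the maximum of $\omega$ on it is less than $1$. Hence there is $\varepsilon>0$ such that, for large $n$,
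$$|S_n/B_n|\le e^{n(\delta-\varepsilon)}\qquad\text{on }\overline{D_3}\setminus D_1 .$$

Let $W_n$ be $B_n$ times the sum of the principal parts of $S_n/B_n$ at its poles, all of which lie on $\gamma$. Then $W_n$ is rational, has no poles in $\overline\Pi$, and vanishes at infinity. By the residue theorem, off $\partial D_2$,

$$W_n=\mathbf 1_{D_2}S_n+B_nC_n,\qquad C_n(z):=\frac1{2\pi i}\oint_{\partial D_2}\frac{S_n(\zeta)}{B_n(\zeta)}\frac{d\zeta}{z-\zeta}. \tag{3.4}$$

Move the path of integration to $\partial D_3$ if $z\in D_2$, and to $\partial D_1$ otherwise. This gives

$$|C_n(z)|\le \mathrm{const}\cdot \frac{e^{n(\delta-\varepsilon)}}{1+|z|}. \tag{3.5}$$

Write $W_n(z)=\hat v_n(nz)$, with $v_n\in L^2(0,\infty)$ possibly complex-valued. By Plancherel's theorem and (3.5), $\|v_n\|_{L^2}\le e^{n(\delta-\varepsilon)+o(n)}$. Now (3.1) and the Cauchy–Schwarz inequality yield

$$\Big|\int_\Gamma e^{nQ}P_nW_n\,dz\Big|\le e^{n(\delta-\varepsilon)+o(n)}. \tag{3.6}$$

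On the other hand, $z^*=z$ on $\Gamma\cap D_2$, so (3.4) gives

$$\int_\Gamma e^{nQ}P_nW_n\,dz=\int_{\Gamma\cap D_2}|P_n|^2e^{n\operatorname{Re}Q}\,d\chi+\int_\Gamma e^{nQ}P_nB_nC_n\,dz . \tag{3.7}$$

By (3.2), (3.3), (3.5) and Lemma 3.1(i), the last integral has modulus at most $e^{n(2\delta-\varepsilon)+o(n)}$.

In the first integral on the right, $d\chi$ is real and of one sign. Let $z_n\in\gamma$ be a point at which $|P_n|e^{ng}=e^{n\delta_n}$. By (3.3) and the uniform continuity of $g$, we have $|P_n|\le e^{o(n)}|P_n(z_n)|$ in the disc $|z-z_n|\le1/n$. Cauchy's estimate for $P_n'$ then shows that $|P_n|\ge\frac12|P_n(z_n)|$ on a subarc of $\gamma$ in this disc, of length at least $e^{-o(n)}$. On that subarc $\operatorname{Re}Q=2g(z_n)+o(1)$. So the first integral has modulus at least $e^{2n\delta-o(n)}$.

The left side of (3.7) therefore has modulus at least $e^{2n\delta-o(n)}$. This contradicts (3.6). ///

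To pass from $m_n$ to the remainder $r_n$, put $a_n:=k^{(n)}\mathbf 1_{[0,T]}/n!$ and $H_n(z):=\hat a_n(nz)$. Taylor's formula reads

$$r_n=m_n*a_n\qquad\text{on }[0,T]. \tag{3.8}$$

**Lemma 3.2.** *Under (A1) and (A2), $\|a_n\|_{L^1}\le e^{o(n)}$, and $\frac1n\log|H_n|\to0$ in $L^1_{\rm loc}(\Pi)$.*

**Proof:** By (A1), $k$ extends holomorphically to all points at distance less than $1$ from $[0,T]$. For every $r<1$, Cauchy's estimates give $|k^{(j)}|\le C_r\,j!\,r^{-j}$ on $[0,T]$. Consequently,

$$\max_{[0,T]}|k^{(n+j)}|\le e^{o(n)}\,n!\,(2n)^j\qquad\text{uniformly for }0\le j\le n. \tag{3.9}$$

The case $j=0$ proves the first assertion, and shows that $|H_n|\le e^{o(n)}$ on $\Pi$.

Fix $\eta\in(0,1)$ and let $\nu=\lceil\eta n\rceil$. For real $z\in[20,40]$, integrate by parts $\nu$ times and use (3.9):
$$nzH_n(z)=\sum_{j<\nu}\frac{k^{(n+j)}(0)}{n!\,n^j}\,z^{-j}+O\big(e^{o(n)}10^{-\nu}\big).$$
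The boundary terms at $T$ are at most $e^{-20n+o(n)}$ and are included in the error.

The sum is a polynomial in $1/z$ of degree less than $\nu$. By (A2), its constant term has modulus at least $e^{-o(n)}$. By Chebyshev's inequality for the growth of a polynomial outside an interval, its maximum modulus for $1/z\in[1/40,1/20]$ is at least $6^{-\nu}e^{-o(n)}$. This dominates the error. Since $\eta$ is arbitrary,

$$\max_{[20,40]}\tfrac1n\log|H_n|\to0 . \tag{3.10}$$

We now use the compactness theorem for subharmonic functions [H, Theorem 4.1.9]. On a domain, a sequence of subharmonic functions that is locally uniformly bounded above either tends locally uniformly to $-\infty$, or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function. In the second case, the upper limit of the maxima on a compact set does not exceed the maximum of the limit.

For any subsequence of $\frac1n\log|H_n|$, the first case is excluded by (3.10). Every limit is nonpositive, and by (3.10) it attains the value $0$ on $[20,40]$. By the maximum principle it is identically zero. ///

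**Theorem 3.2.** *Assume (A1) and (A2). If $u_n\rightharpoonup u$ and $r_n*u_n\rightharpoonup y$ weakly in $L^2$, then $u=0$ on $(0,\ell)$ and $y=0$ on $(0,\tau)$.*

**Proof:** Put $U_n(z)=\hat u_n(nz)$ and $f_n=a_n*u_n$. By (3.8) and Lemma 3.2, Theorem 3.1 applies to $f_n$. It gives

$$|H_nU_n|\le e^{-ng+o(n)}\qquad\text{on }\Pi. \tag{3.11}$$

*The control.* Apply the sub-mean value inequality to
$$\tfrac1n\log|U_n|=\tfrac1n\log|H_nU_n|-\tfrac1n\log|H_n|$$
on discs of a fixed small radius centred on $\gamma$. By Lemma 3.2, the means of the last term tend to zero uniformly. Since the radius is arbitrary and $g$ is continuous, $|U_n|\le e^{-ng+o(n)}$ on $\gamma$.

Let $M\ge1$ be a common bound for the $|U_n|$ on $\overline\Pi$, and fix $\eta\in(0,1)$. Since $\min_\gamma g>0$, the inequality $|U_n|\le Me^{-(1-\eta)ng}$ holds on $\gamma$ for large $n$. It also holds on the imaginary axis, and hence throughout $\Pi$ by the maximum principle.

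Put $z=p/n$, use Theorem 2.1(c), and let $n\to\infty$ and then $\eta\to0$. We obtain
$$|\hat u(p)|\le Me^{-\ell\operatorname{Re}p}\qquad(p\in\Pi).$$
The Paley–Wiener theorem, applied to $e^{\ell p}\hat u(p)/(1+p)$, shows that $u=0$ on $(0,\ell)$.

*The response.* Fix $\lambda\in(1,T/\ell)$ and $v\in L^2$, and take $B_n$ from Lemma 3.1. Define $v_n\in L^2(0,\infty)$ by $\hat v_n(p)=B_n(p/n)\hat v(p)$. By Lemma 3.1(iii) and dominated convergence on the imaginary axis, $v_n\to v(\cdot-\lambda\ell)$ in $L^2(0,\infty)$.

Since $\hat v$ is bounded on $\Pi$, (3.1), (3.11) and Lemma 3.1(i) give
$$|(r_n*u_n*v_n)(T)|\le e^{o(n)}\int_\Gamma e^{n(\varphi-(\lambda-1)g)}|dz| .$$
On $\Gamma$, the function $\varphi-(\lambda-1)g$ is negative and tends to $-\infty$, so it is at most some $-\varepsilon<0$. By (3.2), the right side is at most $e^{-\varepsilon n+o(n)}$. In the limit,
$$\int_{\lambda\ell}^Ty(T-t)\,v(t-\lambda\ell)\,dt=0 .$$
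As $v$ is arbitrary, $y=0$ on $(0,T-\lambda\ell)$. Now let $\lambda\downarrow1$. ///

## 4. The limit of the truncated dynamics and of the optimal costs.

Theorem 3.2 gives necessary conditions on limits. The symmetry of convolution under time reversal shows that they are also sufficient. Define the following subspaces of $L^2\times L^2$:
$$\mathcal G_N=\{(u,k_{[N]}*u):u\in L^2\},$$
$$\mathcal G_\infty=\{(u,y):u=0\text{ on }(0,T-\tau),\ \ y=k*u\text{ on }(0,\tau)\}.$$

**Theorem 4.1.** *Assume (A1) and (A2).*

*(i) Every weak limit point of a bounded sequence $(u_N,y_N)\in\mathcal G_N$ lies in $\mathcal G_\infty$.*

*(ii) Every element of $\mathcal G_\infty$ is the strong limit of a sequence $(u_N,y_N)\in\mathcal G_N$.*

**Proof:** The bounded involution $(u,y)\mapsto(u,k*u-y)$ maps $\mathcal G_N$ and $\mathcal G_\infty$ onto
$$\mathcal M_n=\{(u,r_n*u):u\in L^2\},\qquad \mathcal M=\{(u,y):u=0\text{ on }(0,\ell),\ y=0\text{ on }(0,\tau)\}.$$
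Since (A2) passes to subsequences, (i) follows from Theorem 3.2.

For (ii), write $\check v(t)=v(T-t)$. Then $\langle r_n*u,\beta\rangle=(r_n*u*\check\beta)(T)$. It follows that
$$(\alpha,\beta)\perp\mathcal M_n\quad\Longleftrightarrow\quad(\check\beta,-\check\alpha)\in\mathcal M_n .$$
Let $(\alpha,\beta)$ be a weak limit point of a bounded sequence taken from the spaces $\mathcal M_n^\perp$. By Theorem 3.2, $\beta=0$ on $(\tau,T)$ and $\alpha=0$ on $(\ell,T)$. That is, $(\alpha,\beta)\perp\mathcal M$.

Now let $X\in\mathcal M$, and let $Y_n$ be its orthogonal projection onto $\mathcal M_n^\perp$. The sequence $Y_n$ is bounded, and all its weak limit points are orthogonal to $X$. Hence $\|Y_n\|^2=\langle Y_n,X\rangle\to0$. So $X-Y_n\in\mathcal M_n$ converges strongly to $X$. ///

Write $I(x,u)=\int_0^TF(t,x,u)\,dt$. Under (A3), $I$ is coercive, strongly continuous and weakly lower semicontinuous on $L^2\times L^2$. It therefore attains its minimum on the closed convex set $\mathcal A$ defined by (1.6).

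**Theorem 4.2.** *Under (A1)–(A3),*
$$J^*_{[N]}\to\min_{\mathcal A}I+\inf F_0 .$$
*Let $u_N$ be admissible controls with $J_{[N]}(u_N)-J^*_{[N]}\to0$, and let $x_{[N]}$ be their states (1.3). Then the pairs $(x_{[N]},u_N)$ are bounded in $L^2\times L^2$, and each weak limit point minimizes $I$ on $\mathcal A$. If $F-c'(x^2+u^2)$ is convex in $(x,u)$ for some $c'>0$, the pairs converge strongly to the unique minimizer.*

**Proof:** The control $u=0$ has the same cost for all $N$. So the pairs $(x_{[N]},u_N)$ are bounded, by coercivity. By Theorem 4.1(i), their weak limit points lie in $\mathcal A$. Lower semicontinuity gives
$$\liminf I(x_{[N]},u_N)\ge\min_{\mathcal A}I,\qquad\text{and hence}\qquad\liminf J^*_{[N]}\ge\min_{\mathcal A}I+\inf F_0 .$$

For the opposite inequality, take $(x,u)\in\mathcal A$ and a real number $\bar x$. For small $\eta\in(0,T-\tau)$, set
$$u^\eta=(1-\eta)u,\qquad y^\eta=\begin{cases}(1-\eta)(x-x_0)&\text{on }(0,T-\eta),\\ \bar x-x_0(T)&\text{on }(T-\eta,T).\end{cases}$$
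Then $(u^\eta,y^\eta)\in\mathcal G_\infty$. By Theorem 4.1(ii), this pair is the strong limit of pairs $(\tilde u_N,\tilde y_N)\in\mathcal G_N$.

Let $\beta_\eta=\eta^{-1}\mathbf 1_{(0,\eta)}$. Convolution with $\beta_\eta$ preserves $\mathcal G_N$ and maps $L^2$ continuously into $C[0,T]$. Thus
$$\mathcal G_N\ni(\beta_\eta*\tilde u_N,\ \beta_\eta*\tilde y_N)\to(\beta_\eta*u^\eta,\ \beta_\eta*y^\eta)\qquad\text{uniformly on }[0,T].$$
The range of $\beta_\eta*u^\eta$ is a compact subset of $(1-\eta)\mathbf U$, which lies in the interior of $\mathbf U$. So $\beta_\eta*\tilde u_N$ is admissible for large $N$. Also $x_0(T)+(\beta_\eta*y^\eta)(T)=\bar x$. Hence
$$\limsup J^*_{[N]}\le I(x_0+\beta_\eta*y^\eta,\ \beta_\eta*u^\eta)+F_0(\bar x).$$
As $\eta\to0$, the right side tends to $I(x,u)+F_0(\bar x)$. Taking the infimum over $(x,u)$ and $\bar x$ proves the first assertion.

It follows that $I(x_{[N]},u_N)\to\min_{\mathcal A}I$, so weak limit points are minimizers. Under the additional convexity assumption the minimizer is unique, and the whole sequence converges weakly to it. In that case $I$ is the sum of $c'$ times the squared norm and a weakly lower semicontinuous functional. Convergence of $I$ therefore forces convergence of the norms, and the convergence is strong. ///

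**Remark 4.1.** If $\mathbf U=\mathbb R$, the theorem also covers the dynamics $x=x_0+k*(u+ax)$ with a constant $a$. Take $u+ax$ as the new control; this substitution preserves (A3). ///

## 5. Connection between the limit problem and the original problem.

In the limit problem, the control acts on the state only through the values of $k$ on $(0,2\tau-T)$. By Lemma 2.1, this interval is empty exactly when $T\ge T_*$, where $T_*$ is given by (1.4) at the modulus for which $K=2E$. Numerically, $T_*\approx3.267\rho$. Beyond $T_*$, the limit depends on the kernel only through its radius of convergence.

**Theorem 5.1.** *Assume (A1) and (A2), and let $F=x^2+u^2$, $F_0=0$, $\mathbf U=\mathbb R$.*

*(i) There are continuous $x_0$ with $\lim J^*_{[N]}<J^*$, and continuous $x_0$ with $\lim J^*_{[N]}>J^*$.*

*(ii) If $T\ge T_*$, then for every continuous $x_0$ the optimal controls of the truncated problems tend to $0$ in $L^2$, and*
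$$J^*_{[N]}\to\int_0^\tau x_0(t)^2\,dt .$$

**Proof:** If $x_0\not\equiv0$ vanishes on $[0,\tau]$, then $(0,0)\in\mathcal A$. The limit is then $0$, whereas $J^*>0$.

Next let $x_0$ be supported in $(0,\min(\tau,T-\tau))$, with $\langle x_0,k*1\rangle\ne0$. Such an $x_0$ exists because $k$ does not vanish identically near $0$. Every pair in $\mathcal A$ has $x=x_0$ on this interval, so the limit is $\|x_0\|^2=J(0)$. A small constant control of suitable sign has a lower cost in the original problem. This proves (i).

If $T\ge T_*$, then $\tau\le T-\tau$, so every pair in $\mathcal A$ has $x=x_0$ on $(0,\tau)$. The minimizer is $x=x_0\mathbf 1_{(0,\tau)}$, $u=0$, and (ii) follows from Theorem 4.2. ///

**Remark 5.1.** Suppose that $k$ is analytic on $[0,T]$ and $T\le\rho$. Then $r_n*v\to0$ uniformly on $[0,T]$ whenever $v\in L^2$ vanishes near $0$. Testing against such $v$ gives Theorem 3.2 with $\tau=T$ and $\ell=0$. The proofs of Section 4 then apply with $F_0=0$, omitting the modification of $y^\eta$ near $T$, and they give $J^*_{[N]}\to J^*$. So, for the quadratic problem and the kernels considered here, the scheme gives the right value for every $x_0$ exactly when $T\le\rho$. Convergence of the computed costs does not reveal whether this threshold has been crossed. ///

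**Remark 5.2.** As $\kappa\to0$, we have $L\sim\frac12\kappa^2\log(1/\kappa)$ and $\frac2\pi(2E-K)=1+O(\kappa^2)$. Hence $2\tau-T>\rho$ when $T$ is slightly larger than $\rho$. The limit dynamics then contain the true values of $k$ at points where its Taylor series diverges. ///

**Remark 5.3.** The constant $2e/\pi$ has a heuristic explanation, which is not used above. The infinite-horizon quadratic regulator for the transfer function $n!/(\rho p)^n$ has its poles in the Butterworth pattern of radius $(n!)^{1/n}/\rho$; see [KS]. The corresponding Butterworth filter delays low frequencies by $\rho/\big((n!)^{1/n}\sin(\pi/2n)\big)$, which tends to $2e\rho/\pi$. ///
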